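# A Sharp Exchange Law between Clean and Noisy Labels in Weakly Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2023) concluded from error bounds for joint contrastive training that a few clean labels help, while noisy labels add little. We determine how far this separation extends to arbitrary learners. Suppose that one learner sees clean labels on a fraction $p$ of the points and another sees noisy labels on a fraction $q$. Let $D$ be the smallest Kullback–Leibler divergence between two rows of the noise matrix. We construct tasks on which the first learner has vanishing linear probe error, while no noisy learner improves on the unsupervised error $e^{-qD/p}$. Up to a constant factor, no task gives a larger separation. If the clean error is a small $\epsilon>0$, the worst-case ratio $q/p$ needed for error $(1+\eta)\epsilon$ is $(1+\Theta(\eta^{-1}+\eta^{-2}))\ln(1/\epsilon)/D$. These results hold for any number of classes and for label-dependent noise. For two classes and adversarial flip rates at most $\gamma$, the exponent is unchanged, and the best possible multiple of $\epsilon$ is exactly $(1-\gamma)/(1-2\gamma)$.

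## 1 Introduction

Contrastive learning can use labels by treating examples of the same class as positive pairs. In practice the labels are often scarce or unreliable. Cui et al. (2023) studied both defects in one framework, by mixing a label graph with the augmentation graph of HaoChen et al. (2021). They argued that semi-supervised labels improve the downstream error bound, whereas joint training with noisy labels does not improve on the winner of supervised and unsupervised training.

These conclusions compare upper bounds for one training method. *Can a few clean labels succeed on a task where no method benefits from noisy labels on every point? If so, how large can the separation be?*

We answer both questions through the worst-case number of noisy labels needed to replace one clean label. The table previews the results for small errors.

| Clean error | Target noisy error | Noisy labels per clean label |
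|---|---|---|
| tends to $0$ | $x$ | $\ln(1/x)/D+O(1)$ |
| $\epsilon$ | $(1+\eta)\epsilon$ | $\big(1+\Theta(\eta^{-1}+\eta^{-2})\big)\ln(1/\epsilon)/D$ |
| $\epsilon$ | below $\frac{1-\gamma}{1-2\gamma}\epsilon$, with adversarial flip rates | no number suffices |

Our contributions are as follows.

- We construct tasks where the unsupervised error is $x$, a fraction $D/\ln(1/x)$ of clean labels removes this error, and noisy labels on all points remove none of it.
- We prove a matching bound for every task. It identifies the coefficient $1/D$ exactly, and the excess over a nonzero clean error up to constant factors.
- We extend the bound to unknown, instance-dependent flip rates and find the exact factor lost there.
- We give an explicit augmentation graph on which joint training with a small fraction of clean labels beats every noisy learner by any prescribed factor.

## 2 Related Works

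**Contrastive Learning under Weak Supervision.** HaoChen et al. (2021) bound the linear probe error through the spectrum of the augmentation graph. Cui et al. (2023) add a label graph. Zhou et al. (2025) correct that graph for noisy or partial labels and show that the resulting method approximates supervised contrastive learning. Fichtenberger et al. (2025) combine noisy labels with a graph whose clusters are expanders. These works concern particular algorithms or graph models.

**Sample Complexity under Label Noise.** The general reduction of Hopkins et al. (2022) turns a realizable learner into an agnostic one, at a cost of order $\epsilon^{-2}$ in labels. For VC classes under bounded noise, Massart and Nédélec (2006) show that a logarithmic factor can be necessary. Zhivotovskiy and Hanneke (2016) describe that factor through local entropy. Thus the appearance of a logarithm is not new. These bounds leave its coefficient unspecified, and they do not compare errors within a factor $1+\eta$.

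**Comparison of Channels.** Körner and Marton (1977) give a condition under which codes for one channel remain decodable on another. It fails in our setting at every finite ratio $q/p$, and we quantify the resulting error. Samorodnitsky and Sberlo (2020) derive vanishing error under random flips from erasure performance, for families of linear codes. Our tasks need no linear structure, and vanishing error is then impossible in general.

Our proofs use several classical tools: the telescoping identity of Csiszár and Körner (1978), superposition coding (Cover, 1972), soft covering (Wyner, 1975; Han and Verdú, 1993), and decorrelation by revealing random coordinates (Montanari, 2008).

## 3 Preliminaries

**Notations.** The points are $[n]$, with uniform weights, and their labels are $y\in[r]^n$. Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and $h$ for binary entropy. We often use
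$$x\ln(1/x)<h(x)\le x\ln(e/x)\qquad(0<x<1).$$
Positive constants $c,C,K_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the noise matrix.

### 3.1 Spectral Contrastive Learning

Let $\bar A_0$ and $\bar A^\star$ be the normalized adjacency matrices of the augmentation graph and the label graph. The matrix $\bar A^\star$ averages over labeled points with the same observed label and is the identity on unlabeled points. Joint training returns the top $k$ eigenvectors, suitably scaled, of
$$A_\theta=(1-\theta)\bar A_0+\theta\bar A^\star .$$
As in Cui et al. (2023), an embedding $f:[n]\to\mathbb R^k$ is judged by its best linear probe:
$$\mathcal E(f,y)=\min_{B\in\mathbb R^{k\times r}}\frac1n\#\{i:\arg\max_a\,(B^\top f(i))_a\ne y_i\}.$$
Ties go to the smallest index, and $r\le k\le n$.

### 3.2 Noisy Label Learning

Let $T$ be an invertible stochastic matrix with rows $T_a$ and smallest entry $\tau>0$. Given $y$, the noisy labels $\tilde y_i\sim T_{y_i}$ are independent. The observation $Z^q$ reveals each $\tilde y_i$ independently with probability $q$. Define
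$$D=\min_{a\ne b}\mathrm{KL}(T_b\|T_a),\qquad \sqrt\alpha=\min_{v\neq0,\ \sum_av_a=0}\frac{\|vT\|_1}{\|v\|_1}.$$
For symmetric noise of rate $0<\gamma<(r-1)/r$,
$$\alpha=\Big(1-\frac{r}{r-1}\gamma\Big)^2,\qquad D=\sqrt\alpha\,\ln\frac{(r-1)(1-\gamma)}{\gamma}.$$
This $\alpha$ is the parameter used by Cui et al. (2023).

For $r=2$ we also consider *adversarial noise*, or Massart noise. After seeing $y$, a possibly randomized adversary chooses rates $\gamma_i\le\gamma<1/2$. Labels are then flipped independently at these rates, which the learner does not know. In this model $T$ denotes the symmetric matrix of rate $\gamma$.

### 3.3 Semi-Supervised Learning

The clean observation is $V^p=(S,y_S)$, where $S$ contains each point independently with probability $p$. The choice of revealed points is always independent of everything else.

## 4 Mathematical Formulations

### 4.1 Tasks and Learners

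A *task* is a distribution of $y$. A *learner* knows the task and the augmentation graph, and maps its observation to an embedding. Let $\mathcal E_{\rm semi}$ and $\mathcal E_{\rm noisy}$ be the least expected probe errors attainable from $V^p$ and from $Z^q$. Let $\mathcal E_{\rm adv}$ be the least expected error that a randomized learner can guarantee from $Z^q$ against all adversaries.

Any predicted labeling can be encoded by one-hot features. Conversely, the probes on a fixed embedding produce at most $e^\Lambda$ labelings, where
$$\Lambda=\binom r2k\ln(en/k).\tag{1}$$
This follows from Sauer's lemma, applied to each pairwise comparison of class scores. In all limits, $p$ and $q$ are fixed, $n\to\infty$ and $k=o(n)$. Hence $\Lambda=o(n)$.

We measure the relative supply of noisy labels by
$$K=qD/p .$$
Let $W(K,\epsilon)$ be the supremum of $\liminf\mathcal E_{\rm noisy}$ over all $p,q$ with this value of $K$, and all sequences of tasks and dimensions with $\limsup\mathcal E_{\rm semi}\le\epsilon$. This is the largest possible separation.

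### 4.2 Information in One Label

For a distribution $m$ on $[r]$, let
$$J(m)=\sum_am_a\mathrm{KL}(T_a\|mT).$$
A clean label with law $m$ carries information $H(m)$, and its noisy version carries $J(m)$.

**Lemma 4.1.**

(a) For all $m$ and all $L\ge0$, we have $H(m)-LJ(m)\le Ce^{-LD}$.

(b) Let $(Y,\hat Y,\tilde Y)$ be jointly distributed labels with $Y\sim m$. Suppose that the channel from $Y$ to $\tilde Y$ is $T$ or, in the adversarial model, has both flip probabilities at most $\gamma$. Then
$$I(\hat Y;\tilde Y)\ge J(m)-\tfrac3\tau\,\mathrm P(\hat Y\ne Y).$$

A label that deviates from its usual value with small probability $x$ carries about $x\ln(1/x)$ nats when clean. When noisy, it may carry only $Dx$ nats. Clean labels can therefore be the richer source once $x$ falls below about $e^{-K}$.

### 4.3 Tasks Built from Random Codes

Choose two classes attaining $D$ and rename them $0,1$, so that $D=\mathrm{KL}(T_1\|T_0)$. Write $J(x)$ for the value of $J$ at the Bernoulli law of mean $x$, and put $\mathrm{err}(x)=\min(x,1-x)$.

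**Proposition 4.2.** Let $M,N$ be finitely valued random variables in $[0,1]$ with $\mathbb E[N\mid M]=M$. Suppose that
$$\mathbb E[h(M)-h(N)]>\frac KD\,\mathbb E[J(M)-J(N)].\tag{2}$$
Let $\beta$ be the Bayes error for a label $Y\sim\mathrm{Bernoulli}(M)$, given $M$ and a noisy copy of $Y$ revealed with probability $q$. Then there are tasks with
$$\limsup\mathcal E_{\rm semi}\le\mathbb E\,\mathrm{err}(N),\qquad \liminf\mathcal E_{\rm noisy}\ge\beta\ge(1-q)\,\mathbb E\,\mathrm{err}(M).$$
On these tasks, some fixed labeling has expected error $\mathbb E\,\mathrm{err}(M)+o(1)$.

Here $M$ describes what is known about a label in advance. The variable $N$ describes hidden structure that only the clean learner can recover.

## 5 Theoretical Results

We first bound the separation for every task, and then attain the bound. Sections 5.3 and 5.4 treat adversarial noise and joint training. All proofs are in Appendix A.

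For $K\ge2$ and $0\le\epsilon\le1/2$, let $\xi\in(0,1-\epsilon]$ solve
$$K\xi=(\epsilon+\xi)\ln\frac{e}{\epsilon+\xi}.\tag{3}$$
The left side minus the right is strictly convex in $\xi$, negative for small $\xi>0$, and nonnegative at $1-\epsilon$. So the root is unique, continuous in $\epsilon$, and decreasing in $K$. When $\epsilon=0$, it equals $e^{1-K}$.

### 5.1 Error Bound for Every Task

Fix a deterministic optimal clean learner, and let $\hat y$ be the labeling produced by its best probe. Put $\Omega=(V^p,\hat y)$. The key step shows that, given enough noisy labels, $\Omega$ says little about one more. A subscript $-i$ omits point $i$.

**Proposition 5.1.** Suppose that $K\ge2$ and $\mathcal E_{\rm semi}\le\epsilon\le1/2$. Under the noise matrix $T$, or under any fixed adversary, there is $v\in(0,q)$ such that
$$\frac1n\sum_iI(\Omega;\tilde y_i\mid Z^v_{-i})\le C\Big(\xi+\frac{\Lambda}{pn}\Big).$$

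**Theorem 5.2.** If $K\ge2$, every task with $\mathcal E_{\rm semi}\le\epsilon\le1/2$ satisfies
$$\sqrt{\mathcal E_{\rm noisy}}\le\sqrt\epsilon+C\sqrt{\xi+\frac\Lambda{pn}} .$$

No eigengap or class balance is required. The learner in the proof predicts each label from the noisy labels of other points. It needs no clean labels, even to fit its probe.

### 5.2 Matching Lower Bound

**Theorem 5.3.** Let $K\ge K_0$.

(a) For all $p,q\in(0,1]$ with $qD/p=K$, there are tasks with
$$\mathcal E_{\rm semi}\to0,\qquad\mathcal E_{\rm noisy}\to e^{-K}.$$
The error $e^{-K}+o(1)$ is also attainable without observing any labels. For symmetric noise, the tasks and graphs can be chosen so that unsupervised spectral contrastive learning attains it.

(b) For $0\le\epsilon\le K^{-2}$, we have $W(K,\epsilon)\ge\epsilon+c(\xi+\sqrt{\epsilon\xi})$.

Take $q=1$ and symmetric noise in part (a). Then no loss function or denoising procedure asymptotically beats the unsupervised representation, although a fraction $D/K$ of clean labels removes all its error. The bound holds even though the noisy learner's probe is fitted to all the true labels.

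**Corollary 5.4 (Exchange law).** For $K\ge K_0$ and $0\le\epsilon\le K^{-2}$,
$$W(K,\epsilon)=\epsilon+\Theta\big(\xi+\sqrt{\epsilon\xi}\big).$$
In particular, $W(K,0)=\Theta(e^{-K})$. For each $\eta>0$ and all sufficiently small $\epsilon>0$, the threshold ratio $q/p$ above which $W(K,\epsilon)\le(1+\eta)\epsilon$ is
$$\Big(1+\Theta\big(\eta^{-1}+\eta^{-2}\big)\Big)\frac{\ln(1/\epsilon)}D .$$

### 5.3 Error Bound under Adversarial Noise

**Theorem 5.5.** Let $r=2$, $K\ge2$ and $\omega=(1-\gamma)/(1-2\gamma)$. Every task with $\mathcal E_{\rm semi}\le\epsilon\le1/2$ satisfies
$$\sqrt{\mathcal E_{\rm adv}}\le\sqrt{\omega\epsilon}+C\sqrt{\xi+\frac\Lambda{pn}} .$$
Conversely, let $0<\omega'<\omega$ and $0<\epsilon\le1/(2\omega)$. For every $K$, there are $p,q$ with $qD/p=K$ and tasks with $\limsup\mathcal E_{\rm semi}\le\epsilon$ and $\liminf\mathcal E_{\rm adv}\ge\omega'\epsilon$.

Symmetric noise is one possible adversary. Hence the worst-case error at $\epsilon=0$ is again $\Theta(e^{-K})$.

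### 5.4 A Separation Attained by Joint Training

The clean learner in Theorem 5.3 decodes a random code. In the next example, it is the joint training method of Cui et al. (2023).

**Theorem 5.6.** Let $r=2$ and $q=1$, with symmetric noise. Fix $s>0$ and $\eta,\theta\in(0,1)$. For sufficiently small $x>0$, put
$$\ell=\lfloor(1-\eta)\ln(1/x)/D\rfloor,\qquad p=s/\ell .$$
There are regular augmentation graphs and asymptotically class-balanced tasks such that:

1. Unsupervised training with $k=2$ has expected error at most $x$.
2. Joint training on $V^p$, with weight $\theta$ and $k=2$, has expected error at most $e^{-s}x+o(1)$.
3. For every $k=o(n)$, we have $\mathcal E_{\rm noisy}\ge(1-\eta)x-o(1)$.

### 5.5 Discussions

The separation proposed by Cui et al. (2023) can hold for true errors and against all algorithms. Corollary 5.4 gives its limit. If clean labels solve a task, then $\ln(1/x)/D+O(1)$ times as many noisy labels reach error $x$.

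The constants other than $1/D$ and $\omega$ are not optimized. The lower bound for positive $\epsilon$ uses small $q$, and we do not claim tightness when $K>\epsilon^{-1/2}$. The upper bounds count labels only: their learners know the task and need not be computationally efficient.

## 6 Conclusion

We found the worst-case advantage of clean labels over noisy labels under linear evaluation. It has the exact exponent $qD/p$, and random-code tasks attain it. For two classes, adversarial flip rates leave this exponent unchanged and multiply the clean error by $(1-\gamma)/(1-2\gamma)$. It remains open to find the exact prefactor in $W(K,0)=\Theta(e^{-K})$.

# Appendix

## A Proofs

We use the following standard consequence of Hoeffding's lemma. If each of at most $e^\Lambda$ variables $X_j$ is an average of $b$ independent $[0,1]$-valued terms, then
$$\mathbb E\min_jX_j\ge\min_j\mathbb EX_j-\sqrt{\Lambda/(2b)}.\tag{4}$$

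### A.1 Proof of Lemma 4.1

(a) For any class $a$, put $x=1-m_a$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(mT\|T_a)\le\|mT-T_a\|_2^2/\tau\le2x^2/\tau .$$
Therefore
$$J(m)=\sum_bm_b\mathrm{KL}(T_b\|T_a)-\mathrm{KL}(mT\|T_a)\ge Dx-2x^2/\tau.\tag{5}$$

Now let $a$ maximize $m_a$. For $b\ne a$, the point mass at $b$ is at $\ell_1$ distance $2(1-m_b)\ge1$ from $m$. Pinsker's inequality and the definition of $\alpha$ then give $J(m)\ge\alpha x/2$. Also $H(m)\le x\ln(er/x)$.

We may assume that $H(m)>LJ(m)$. The last two bounds give $x<er\,e^{-\alpha L/2}$, so $Lx\le2r/\alpha$. By (5),
$$H(m)-LJ(m)\le x\Big(\ln\frac{er}x-LD+\frac{4r}{\alpha\tau}\Big)\le re^{4r/(\alpha\tau)}e^{-LD}.$$
The last step uses $\max_{x>0}x\ln(eA/x)=A$.

(b) Put $\delta=\mathrm P(\hat Y\ne Y)$ and $\lambda(a,z)=T_{az}/(mT)_z\in[\tau,1/\tau]$. Write $\mathbb E_\otimes$ for expectation under the product of the marginals. The variational inequality for KL divergence gives
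$$I(\hat Y;\tilde Y)\ge\mathbb E\ln\lambda(\hat Y,\tilde Y)+1-\mathbb E_\otimes\lambda(\hat Y,\tilde Y).$$
Since $\sum_am_a\lambda(a,z)=1$ for every $z$, the last expectation is at most $1+\delta/\tau$. The first is at least $\mathbb E\ln\lambda(Y,\tilde Y)-2\delta\ln(1/\tau)$.

Under $T$, we have $\mathbb E\ln\lambda(Y,\tilde Y)=J(m)$. In the adversarial model, $\lambda(a,a)\ge1\ge\lambda(a,z)$ for $z\ne a$. Lowering the flip probabilities can therefore only increase this expectation. Finally, $2\ln(1/\tau)+1/\tau\le3/\tau$. ∎

### A.2 Proof of Proposition 4.2

**Construction.** By (2), we can choose $s\in(0,1)$ and $R$ with
$$q\,\mathbb E[J(M)-J(N)]+s\ln2<R<p\,\mathbb E[h(M)-h(N)].$$
Let $\delta>0$ be smaller than both gaps. Fix $m_1,\dots,m_n$ in the support of $M$, with empirical law converging to the law of $M$.

Draw $n_c=\lceil e^{nR}\rceil$ independent codewords $N^{(j)}$. Their coordinates are independent, and $N^{(j)}_i$ has the law of $N$ given $M=m_i$. The task picks $j$ uniformly and draws $y_i\sim\mathrm{Bernoulli}(N_i^{(j)})$ independently.

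Consider an observation $O$ generated independently at each coordinate. Let $P_O$ be its law when the codeword is freshly drawn, and put
$$\imath(w,o)=\ln\frac{P(o\mid w)}{P_O(o)}.$$
At the true codeword, $\imath$ is a sum of independent bounded terms. So $\imath/n$ converges in probability to the one-coordinate mutual information between $N$ and the observation, given $M$.

**Clean labels.** For $O=V^p$, this limit is $p\,\mathbb E[h(M)-h(N)]>R+\delta$. The true codeword has $\imath>n(R+\delta)$ with probability $1-o(1)$. Any other codeword is independent of $O$ and has $\mathbb Ee^{\imath}\le1$. It passes this threshold with probability at most $e^{-n(R+\delta)}$.

By a union bound, the clean learner recovers $j$ with probability $1-o(1)$. By the law of large numbers, rounding $N^{(j)}$ has error converging in probability to $\mathbb E\,\mathrm{err}(N)$. Likewise, rounding $(m_i)$ has error converging to $\mathbb E\,\mathrm{err}(M)$.

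**Noisy labels.** Take $O=(Z^q,V^s)$, where $V^s=(S,y_S)$ is an auxiliary clean sample hidden from the learner. The limit of $\imath/n$ is now at most $q\,\mathbb E[J(M)-J(N)]+s\ln2<R-\delta$.

Given the codebook, $O$ has law $n_c^{-1}\sum_jP(o\mid N^{(j)})$, whose mean over codebooks is $P_O(o)$. Split this sum according to whether $\imath(N^{(j)},o)\le n(R-\delta)$. The part where this holds has variance at most $e^{-n\delta}P_O(o)^2$ at each $o$. The other part has expected total mass $o(1)$. So the expected $\ell_1$ distance to $P_O$ is at most $e^{-n\delta/2}+o(1)$.

Fix codebooks for which this distance, and the failure probabilities in the previous step, all tend to zero.

Take any deterministic noisy learner. Let $\mathcal L(Z^q)$ be the set of labelings produced by its probes, and define
$$U=\min_{g\in\mathcal L(Z^q)}\frac1n\#\{i\in S:g_i\ne y_i\}.$$
This is a $[0,1]$-valued function of $O$. Under the task, $S$ is independent of $(y,Z^q)$. Hence $\mathbb EU$ is at most $s$ times the learner's expected probe error.

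Under $P_O$, the labels are independent with laws $\mathrm{Bernoulli}(m_i)$. Conditioning on $Z^q$ and applying (1) and (4) gives $\mathbb EU\ge s\beta-o(1)$. The two expectations differ by $o(1)$, uniformly over learners. Dividing by $s$ gives $\liminf\mathcal E_{\rm noisy}\ge\beta$.

Finally, the unrevealed case alone contributes $(1-q)\,\mathbb E\,\mathrm{err}(M)$ to $\beta$. ∎

### A.3 Proof of Proposition 5.1

Set $u=\ln(1/(\epsilon+\xi))\ge0$. Equation (3) becomes
$$(K-u)\xi=u\epsilon+e^{-u}.\tag{6}$$
In particular $K-u\ge1$. Put $t=up/D<q$ and $G(v)=I(\Omega;Z^v)$.

Write $V=V^p=(S,y_S)$. Let $V'$ be a second clean sample of rate $p$, independent of everything else given $y$. Let $\hat y'$ be the labeling that the clean learner's best probe produces from $V'$. Since $\Omega$ is independent of $(V',Z^q)$ given $y$,
$$G(q)-G(t)\le I(\Omega;y)-G(t)=I(\Omega;y\mid V')+\big[I(\Omega;V')-I(\Omega;Z^t)\big].\tag{7}$$

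**The first term.** By (1), both $H(\hat y\mid V)$ and $H(\hat y'\mid V')$ are at most $\Lambda$. Hence
$$\begin{aligned}I(\Omega;y\mid V')&\le\Lambda+H(y_S\mid S,V')\\&\le2\Lambda+p\sum_iH(y_i\mid\hat y_i')\le2\Lambda+np\,\epsilon\ln(er/\epsilon).\end{aligned}$$
The last step uses Fano's inequality and the fact that $x\ln(er/x)$ is concave and increasing on $[0,1]$.

**The bracket.** Put $Q_i=(V'_{<i},Z^t_{>i})$. Replace the coordinates of $Z^t$ by those of $V'$, one at a time. By the chain rule, the bracket equals
$$\sum_i\big[I(\Omega;V_i'\mid Q_i)-I(\Omega;Z_i^t\mid Q_i)\big]=\sum_i\big[p\,I(\Omega;y_i\mid Q_i)-t\,I(\Omega;\tilde y_i\mid Q_i)\big].$$
Let $M_i$ be the conditional law of $y_i$ given $Q_i$. Then $I(\Omega;y_i\mid Q_i)\le\mathbb EH(M_i)$.

The variable $Q_i$ does not involve the noise at point $i$. So Lemma 4.1(b) applies conditionally on $Q_i$, and gives
$$I(\Omega;\tilde y_i\mid Q_i)\ge I(\hat y_i;\tilde y_i\mid Q_i)\ge\mathbb EJ(M_i)-\tfrac3\tau\mathrm P(\hat y_i\ne y_i).$$
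By Lemma 4.1(a) with $L=t/p$, the bracket is at most $Cnp(e^{-u}+u\epsilon)$.

**Combining the bounds.** We have $\epsilon\ln(e/\epsilon)\le u\epsilon+e^{-u}$ and $\epsilon\le e^{-u}$. Thus (6) and (7) give
$$G(q)-G(t)\le Cnp(K-u)\xi+2\Lambda.$$
Mutual information is affine in the probability of revealing any one coordinate. Therefore
$$G'(v)=\sum_iI(\Omega;\tilde y_i\mid Z^v_{-i}).$$
The mean value theorem finishes the proof, since $q-t=p(K-u)/D$ and $K-u\ge1$. ∎

### A.4 Proof of Theorem 5.2

Take $v$ from Proposition 5.1, and let $\Delta$ be the bound there. The learner obtains $Z^v$ by discarding labels at random.

Choose a point $i$ uniformly. Let $M$ be the conditional law of $y_i$ given $Z^v_{-i}$, and let $N$ be its conditional law given $(Z^v_{-i},\Omega)$. By Pinsker's inequality,
$$\Delta\ge\mathbb E\,\mathrm{KL}(NT\|MT)\ge\tfrac\alpha2\,\mathbb E\|N-M\|_1^2 .$$

Let $a$ maximize $M_a$ and let $b$ maximize $N_b$. The learner predicts $a$, with error $E=\mathbb E[1-N_a]$. Since $\Omega$ contains $\hat y_i$, we have $\mathbb E[1-N_b]\le\epsilon$. Moreover,
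$$N_b-N_a\le\|N-M\|_1\,\mathbf 1[N_a\le1/2].$$
Indeed $M_a\ge M_b$, and $N_a>1/2$ forces $b=a$.

By Markov's inequality, $\mathrm P(N_a\le1/2)\le2E$. Cauchy–Schwarz now gives $E\le\epsilon+2\sqrt{E\Delta/\alpha}$. Hence $\sqrt E\le\sqrt\epsilon+2\sqrt{\Delta/\alpha}$. ∎

### A.5 Proof of Theorem 5.3

By (5) with $a=0$,
$$Dx-2x^2/\tau\le J(x)\le Dx\qquad(0\le x\le1).\tag{8}$$

**Part (a).** Take $M=x=e^{-K}$ and $N\sim\mathrm{Bernoulli}(x)$. Condition (2) holds because $h(x)>Kx\ge KJ(x)/D$. Also $\mathbb E\,\mathrm{err}(N)=0$.

For $K\ge K_0$, we have $xT_{1z}\le(1-x)T_{0z}$ for all $z$. The Bayes rule therefore always predicts $0$, and $\beta=x$. Proposition 4.2 gives the lower bound, together with a fixed labeling that attains it.

For symmetric noise, let the graph consist of $r$ equal disjoint cliques with self-loops. Add $j$ modulo $r$ to every label in clique $j$. This known relabeling commutes with the noise. The proof of Proposition 4.2 uses only the size of $\mathcal L(Z^q)$, so its conclusions are unchanged. The unsupervised embedding spans the clique indicators, and so attains error $x+o(1)$.

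**Part (b).** It suffices to find $(M,N)$ satisfying (2) with
$$\mathbb E\,\mathrm{err}(N)=\epsilon,\qquad\mathbb E\,\mathrm{err}(M)\ge\epsilon+c(\xi+\sqrt{\epsilon\xi}).$$
We can then let $p$ and $q$ tend to zero at a fixed ratio. Put
$$x_*=\epsilon+\xi,\qquad\kappa=2J(1/2)/D\in(0,1],\qquad x=\kappa x_*/e\le1/e .$$

*Case 1: $x\ge2\epsilon$.* Take $M=x$. Let $N$ equal $1/2$ with probability $2\epsilon$, equal $1$ with probability $x-\epsilon$, and equal $0$ otherwise. By (8), condition (2) follows from
$$x\big(K-\ln(1/x)\big)\le\kappa K\epsilon-2\epsilon\ln2 .$$
By (3), the left side is at most
$$\frac\kappa e\,x_*\big(K-\ln(e/x_*)\big)=\frac{\kappa K\epsilon}e .$$
So the condition holds for $K\ge K_0$. Here $\mathbb E\,\mathrm{err}(N)=\epsilon$, and the gap is $x-\epsilon\ge x/2\ge c(\xi+\sqrt{\epsilon\xi})$.

*Case 2: $x<2\epsilon$.* With $C_1=2e/\kappa$, we have $\epsilon\le x_*\le C_1\epsilon$. By (3),
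$$\xi\le C_1\epsilon,\qquad K\xi\le C_1\epsilon\ln(e/\epsilon).\tag{9}$$
Put $\delta=c_1\sqrt{\xi/\epsilon}$, with $c_1$ small enough that $\delta\le1/4$. Use two types of points.

- With probability $\epsilon$, take $M=1/2$ and $N=1/2\pm\delta$ with equal probabilities.
- With probability $1-\epsilon$, take $M=x_1:=\epsilon(1/2+\delta)/(1-\epsilon)$, and $N\in\{0,\sqrt\epsilon\}$ with mean $x_1$.

Since $\epsilon\le1/4$, we have $x_1\le\epsilon$ and $\sqrt\epsilon\le1/2$. Thus $\mathbb E\,\mathrm{err}(N)=\epsilon$ and $\mathbb E\,\mathrm{err}(M)=\epsilon+\epsilon\delta$. By (9), the gap $c_1\sqrt{\epsilon\xi}$ is at least $c(\xi+\sqrt{\epsilon\xi})$.

It remains to show that the left side of (2) minus the right side is positive. By (8) and $K\sqrt\epsilon\le1$, the second type contributes at least
$$(1-\epsilon)x_1\Big(\ln\frac{\sqrt\epsilon}{ex_1}-\frac{2K\sqrt\epsilon}{D\tau}\Big)\ge\frac\epsilon2\Big(\frac12\ln\frac1\epsilon-1-\frac2{D\tau}\Big)\ge\frac\epsilon5\ln\frac e\epsilon .$$
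Here we used $\epsilon\le K_0^{-2}$ with $K_0$ large.

For the first type, write $T_z=(1-z)T_0+zT_1$. The $\chi^2$ bound gives
$$J(1/2)-\mathbb EJ(N)=\mathbb E\,\mathrm{KL}(T_N\|T_{1/2})\le4\delta^2 .$$
Its entropy term is nonnegative, so it contributes at least $-4K\epsilon\delta^2/D$. By (9), this is at least $-(4c_1^2C_1/D)\,\epsilon\ln(e/\epsilon)$. For small $c_1$ the total is positive. ∎

### A.6 Proof of Corollary 5.4

Square the bound in Theorem 5.2, let $n\to\infty$, and use the continuity of $\xi$ in $\epsilon$. Together with Theorem 5.3(b), this gives the first claim.

For the second, write $\xi=\nu\epsilon$. Equation (3) reads
$$K=\Big(1+\frac1\nu\Big)\ln\frac e{(1+\nu)\epsilon}.$$
For fixed $\nu$ and small $\epsilon$, this value lies in $[K_0,\epsilon^{-1/2}]$, so $W/\epsilon-1=\Theta(\nu+\sqrt\nu)$.

The relative excess is therefore at most $\eta$ for $\nu=c\min(\eta,\eta^2)$. Theorem 5.2 extends this to all larger $K$. The relative excess exceeds $\eta$ for $\nu=C\min(\eta,\eta^2)$. Substituting these two values of $\nu$ into $q/p=K/D$ proves the claim. ∎

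### A.7 Proof of Theorem 5.5

**Upper bound.** Every adversary is a mixture of the finitely many maps from $y$ to $\{0,\gamma\}^n$. There are also finitely many maps from observations to labelings. By the minimax theorem, it suffices to treat one fixed randomized adversary that the learner knows.

Take $v$ and the bound $\Delta$ from Proposition 5.1. Fix $i$ and condition on $Z^v_{-i}$. Under this conditioning, let
$$E_0=\min_a\mathrm P(y_i=a),\qquad\delta=\mathrm P(\hat y_i\ne y_i),\qquad I_0=I(\hat y_i;\tilde y_i).$$
We claim that $g:=E_0-\delta$ satisfies
$$g\le\frac\gamma{1-\gamma}E_0+\sqrt{\frac{E_0I_0}{\gamma(1-\gamma)}}.\tag{10}$$

We may assume that $g>\gamma E_0/(1-\gamma)$. For $a\in\{0,1\}$, put $\pi_a=\mathrm P(\hat y_i=a)$ and $b_a=2\mathrm P(y_i=a\mid\hat y_i=a)-1$. Then $\mathrm P(y_i=a)-\delta=\pi_ab_a$. So $g=\min_a\pi_ab_a$, and both $b_a$ lie in $(0,1]$. Using $\pi_a\ge g/b_a$,
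$$E_0=g+\frac12\sum_a\pi_a(1-b_a)\ge\frac g2\Big(\frac1{b_0}+\frac1{b_1}\Big)\ge\frac{2g}{b_0+b_1}.$$
Given $y_i$ and $\hat y_i$, the flip probability is still at most $\gamma$. Hence
$$d:=\sum_a\mathrm P(\tilde y_i=a\mid\hat y_i=a)-1\ge(1-\gamma)\frac{b_0+b_1}2-\gamma\ge(1-\gamma)\frac g{E_0}-\gamma .$$
Pinsker's inequality gives
$$I_0\ge2\pi_0\pi_1d^2\ge gd^2\ge\frac{\gamma}{1-\gamma}E_0d^2 .$$
The last two displays imply (10).

Average (10) over $i$ and $Z^v_{-i}$, and apply Cauchy–Schwarz. The learner that predicts the more likely label has error $E=\mathbb EE_0$, which satisfies
$$E/\omega\le\epsilon+\sqrt{E\Delta/(\gamma(1-\gamma))}.$$
Solving for $\sqrt E$ gives the upper bound.

**Lower bound.** Choose $\omega''\in(\omega',\omega)$. Divide the points into blocks of size $\ell$. A fraction $2\omega''\epsilon+o(1)$ of the blocks are active, and the rest have known labels.

Each active block has an independent uniform bit $\sigma$. Its labels differ from $\sigma$ independently with probability $1/(2\omega)$. The clean learner predicts the majority of the revealed labels in each active block. As $\ell\to\infty$, its error tends to $\omega''\epsilon/\omega<\epsilon$.

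The adversary uses rate $\gamma$ on labels equal to $\sigma$, and rate $0$ on the others. It can realize this joint law by sampling $\sigma$ conditionally on $y$. Since
$$\big(1-1/(2\omega)\big)(1-\gamma)=1/2,$$
the noisy labels in the block are fair coins independent of $\sigma$. Every unrevealed label in an active block is therefore uniform given $Z^q$.

Blocks remain independent given $Z^q$. So (4), with $b=n/\ell$, gives $\liminf\mathcal E_{\rm adv}\ge(1-q)\omega''\epsilon$. Choose $q$ small, set $p=qD/K$, and then fix $\ell$ large. ∎

### A.8 Proof of Theorem 5.6

Use labels $\pm1$. Split the points into two equal clusters with sign vector $g$, and split each cluster into blocks of size $\ell$. Independently for each block, give all its points the cluster's sign with probability $1-x$, and the opposite sign otherwise.

Let $P_1$ and $P_2$ be the projections that average over blocks and over clusters. For $\zeta\in(0,1)$, use the symmetric stochastic augmentation kernel
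$$\sqrt{1-\zeta}\,P_1+(1-\sqrt{1-\zeta})P_2 .$$
With uniform natural data, the normalized adjacency matrix is its square:
$$\bar A_0=P_2+(1-\zeta)(P_1-P_2).$$

**Claim 1.** The top two eigenvectors of $\bar A_0$ span $\mathbf 1$ and $g$. Predicting $g$ has expected error $x$.

**Claim 2.** Write $\mathrm{Id}-A_\theta=L_1+\zeta L_2$, where
$$L_1=(1-\theta)(\mathrm{Id}-P_1)+\theta(\mathrm{Id}-\bar A^\star),\qquad L_2=(1-\theta)(P_1-P_2).$$
The matrix $L_1$ is positive semidefinite. Its kernel consists of the block-constant vectors that are constant on the labeled points of each class. Let $P$ be the projection onto this kernel.

On a block with no revealed label, $Pg=g$. On the other blocks of class $\pm1$, the vector $Pg$ equals the average of $g$ over those blocks. This average converges in probability to $\pm(1-2x)$.

Thus, with probability $1-o(1)$, the vector $Pg$ is nonconstant, has no zero entry, and has the correct sign on every block containing a revealed label. We work on this event.

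We use first-order perturbation theory for symmetric matrices (Kato, 1966, Chapter II). Suppose that the two smallest eigenvalues of the compression of $L_2$ to $\ker L_1$ lie strictly below its other eigenvalues. Then the bottom two-dimensional eigenspace of $L_1+\zeta L_2$ converges to their eigenspace as $\zeta\downarrow0$.

Here the compression is $(1-\theta)(\mathrm{Id}-PP_2P)$ on $\ker L_1$. The positive semidefinite matrix $PP_2P$ has the two-dimensional range $\mathrm{span}(\mathbf 1,Pg)$. So the hypothesis holds, and the limiting eigenspace contains $Pg$. For small $\zeta$, some probe therefore predicts $\mathrm{sign}(Pg)$.

For each $n$ there are finitely many pairs $(y,S)$, so one $\zeta_n>0$ works for all of them. The expected error is at most
$$x(1-p)^\ell+o(1)\le e^{-s}x+o(1).$$

**Claim 3.** Let $R_0$ and $R_1$ be the laws of a block's noisy labels when its class agrees and disagrees with its cluster. The Bayes error for that block is
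$$\beta=\sum_z\min\{xR_1(z),(1-x)R_0(z)\}\ge x\,R_1\Big(\ln\frac{R_1}{R_0}\le\ln\frac{1-x}x\Big).$$
Under $R_1$, the log-likelihood ratio is a sum of $\ell$ independent bounded terms of mean $D$. Since $\ell D\le(1-\eta)\ln(1/x)$, the law of large numbers gives $\beta\ge(1-\eta)x$ for small $x$.

The blocks are independent given all noisy labels. By (1) and (4),
$$\mathcal E_{\rm noisy}\ge\beta-\sqrt{\Lambda\ell/(2n)}\ge(1-\eta)x-o(1).\qquad∎$$
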